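# Representing Aggregators in Markov Logic with Unary Auxiliary Predicates and Vanishing Side Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to add an aggregator to a Markov logic network (MLN) while disturbing the distribution of its parents as little as possible. Buchman and Poole (2015) showed that, with no disturbance and no auxiliary variables, one cannot even approximate majority, XOR, averaging, or logistic regression with weights of opposite signs. We determine how many auxiliary variables are needed for the disturbance to vanish as the population size $n$ grows. With a constant number, approximating these aggregators changes some ratio of probabilities by a factor $e^{\Omega(n)}$. With $\Theta(n)$, supplied by unary predicates, any aggregator computed by a fixed loop-free randomized arithmetic program can be added with error $O(n^{-c})$, changing each original probability by a factor $1+O(n^{-c})$, for any chosen $c$. The construction has fixed weights and uses no quantifiers, equality or hard constraints. For a single unary parent, conjunctions of five literals achieve $c=1/20$. For relational logistic regression, larger formulae make the conditional distribution exact. The main tool is a way for unary predicates to count the integer solutions of polynomial inequalities.

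## 1 Introduction

In a directed probabilistic model, an unobserved child has no influence on its parents. An undirected model gives no such guarantee, because summing out the child leaves a factor on the parents. We call this a side effect.

Side effects are hardest to avoid in relational models, where a child may aggregate unboundedly many parents and one set of weights must serve every population. Buchman and Poole (2015) proved that an MLN without auxiliary variables avoids them only for "saturated" aggregators, which stop responding once enough parents of each value are present.

A modeler who accepts a small error in the aggregator may also accept a small side effect. We ask whether the negative result survives this relaxation. It does with any constant number of auxiliary variables, where the side effects of common unsaturated aggregators are exponential. It fails at the next available size, $\Theta(n)$.

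The difficulty with $\Theta(n)$ variables is that they are exchangeable. A unary predicate can store an integer $k$ by being true of $k$ individuals, but it does so in $\binom nk$ ways. If $k$ depends on the parents, this multiplicity is itself a side effect. We get around it in two steps. First, we store integers in a redundant form whose multiplicity is nearly constant. Second, we test signs by counting lattice points on circles: a positive integer is a sum of two squares in $\pi$ ways on average, whatever its size, and a negative integer in none.

Our positive results are about expressive power. The side effects tend to zero but need not equal zero, and the models are too large to recommend in practice.

## 2 Background

### 2.1 Markov Logic Networks

We use Boolean **parametrized random variables (PRVs)** over one population of size $n$. The **statistic** $\#\varphi$ of a formula is the number of tuples of individuals that satisfy it. An MLN (Richardson and Domingos 2006) is a finite set of pairs $\langle w,\varphi\rangle$, which gives each assignment the **log-weight** $\sum w\,\#\varphi$. Hard constraints, if present, exclude some assignments. Weights do not depend on $n$.

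A formula, or its statistic, is **plain** if it has no quantifiers and no "=". A set of weighted formulae is plain if its formulae are plain and its weights are finite.

The product of two statistics is the statistic of a conjunction with its logical variables renamed apart. Tautologies give the statistics $1$ and $n$. Hence *every real polynomial in plain statistics is the log-weight of a plain set*. We specify our models by such polynomials.

### 2.2 Side Effects

Let $\omega$ range over assignments to the original ground variables. An **extension** $\mathbb F$ is a set of weighted formulae over the original PRVs, a new unparametrized variable $B$, and possibly auxiliary PRVs. Let $Z_b(\omega)$ be the product of the factors of $\mathbb F$ at $B=b$, summed over the auxiliary variables, and let $Z=Z_0+Z_1$.

**Definition 1.** *The **side effect** of $\mathbb F$, and its **error** for a target $f(\omega)=\mathrm P(B=1\mid\omega)$, are*
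$$s_n=\log\frac{\max_\omega Z(\omega)}{\min_\omega Z(\omega)},\qquad \varepsilon_n=\max_\omega\left|\frac{Z_1(\omega)}{Z(\omega)}-f(\omega)\right|.$$
*If $Z$ vanishes somewhere, $s_n=\infty$.*

Adding $\mathbb F$ to any model multiplies the probability of each original event by a factor in $[e^{-s_n},e^{s_n}]$. For a positive model, $s_n$ is the distance of Chan and Darwiche (2005) between the old and new marginals. In that case $B$ is a dependent PRV in the sense of Buchman and Poole exactly when $s_n=0$ for all $n$.

All asymptotic bounds below are for $n\to\infty$ and are uniform in $\omega$.

### 2.3 Aggregators

The basic case has one parent PRV $A(x)$, false for $n_0$ individuals and true for $n_1$. Table 1 lists the aggregators considered by Buchman and Poole.

**Table 1: Side Effects for Common Aggregators.**

| Aggregator | $f$ | $O(1)$ auxiliary variables | Unary auxiliary PRVs |
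|---|---|---|---|
| AND, OR, at least $t$ 1's | $\mathbb I_{n_0=0}$, $\mathbb I_{n_1\ge t}$ | $0$ † | $O(n^{-c})$ |
| Noisy AND, noisy OR | $\alpha^{n_0}$, $1-\alpha^{n_1}$ | $0$, for any fixed positive error † | $O(n^{-c})$ |
| XOR | parity of $n_1$ | $\Omega(n)$ | $O(n^{-c})$ |
| Fraction at least $t$ (rational, $0<t<1$) | $\mathbb I_{n_1\ge tn}$ | $\Omega(n)$ | $O(n^{-c})$ |
| Majority | $\mathbb I_{n_1>n_0}+\frac12\mathbb I_{n_1=n_0}$ | $\Omega(n)$ | $O(n^{-c})$ |
| Random mux (average) | $n_1/n$ | $\Omega(n)$ | $O(n^{-c})$ |
| Logistic regression | $1/(1+e^{-(w+w_0n_0+w_1n_1)})$ | $\Omega(n)$ if $w_0w_1<0$ | $O(n^{-c})$, no error |
| Relational logistic regression (RLR) | see Section 5 | $\Omega(n)$ in the worst case | $O(n^{-c})$, no error |

† Buchman and Poole (2015), using quantifiers. The lower bounds assume $\limsup\varepsilon_n<1/2$ (Theorem 5). The last column uses plain extensions with $\varepsilon_n=O(n^{-c})$, for any chosen $c$ (Theorems 2 and 4).

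**Example 1.** *The log-weight $(2B-1)(n_1-n_0)$ represents majority with error below $0.12$. However, $Z=2\cosh(n_1-n_0)$, so $s_n=\Theta(n)$. If the parents were fair coins, $n_1/n$ now concentrates near $0.12$ and $0.88$.*

### 2.4 Literature on Aggregators and Auxiliary Variables

The closest positive result is that of Natarajan et al. (2010). They represent a class of combining rules, including noisy OR and averaging, exactly. Their encoding uses $\Theta(n)$ auxiliary variables, hard constraints, quantifiers and equality. Buchman and Poole asked which of these are necessary. For the aggregators of Table 1 and vanishing side effects, we show that the auxiliary variables suffice on their own.

Other expressiveness results let the parameters change with $n$. Kuželka (2020) represents every count distribution on a fixed population using complex weights. Martens et al. (2013) represent symmetric functions by restricted Boltzmann machines whose hidden units have individual weights. Koponen (2025) shows that unquantified MLNs and lifted Bayesian networks over the same vocabulary are incomparable.

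We borrow two standard devices. Squaring equations and reducing them to degree two are familiar from Hilbert's tenth problem (Matiyasevich 1993). Building a wide distribution from narrow random digits is used in Gaussian sampling (Micciancio and Walter 2017).

We also use the classical bounds for the circle problem (see Krätzel 1988). Let $\rho(t)$ be the number of integer pairs with $x^2+x'^2\le t$, and let $\Delta(t)=\rho(t)-\pi t$. For $t\ge0$, Gauss proved $\Delta(t)=O(1+t^{1/2})$, and Sierpiński proved $\Delta(t)=O(1+t^{1/3})$.

## 3 Counting Integer Solutions with Unary PRVs

Let $\mathbf m=\mathbf m(\omega)$ be a vector of plain statistics. In this section $\omega$ may also assign $B$.

**Definition 2.** *A **system** is a finite set of inequalities $G_j(\mathbf m,\mathbf y)\ge0$, where each $G_j$ is a polynomial with integer coefficients. Its set of integer solutions $\mathbf y$ is $\mathrm{Sol}(\omega)$. It is **bounded** if, for some $b$ and all large $n$, every solution has $|y_i|\le n^b$ for all $i$.*

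An equation counts as two inequalities.

**Theorem 1.** *Take a bounded system, a real polynomial $R(\mathbf m,\mathbf y)$ and $c\ge1$. There is a plain set of formulae, whose new PRVs are all unary, such that summing out these PRVs leaves the factor*
$$g(n)\Big[\big(1+O(n^{-c})\big)\sum_{\mathbf y\in\mathrm{Sol}(\omega)}e^{R(\mathbf m,\mathbf y)}+O\big(e^{-n^c}\big)\Big],$$
*where $g(n)>0$ does not depend on $\omega$.*

The proof follows two lemmas.

### 3.1 Registers

Let $L$ be the nonnegative integer whose fourth power is closest to $n$. It is unique, because consecutive fourth powers differ by an odd number, and $L\sim n^{1/4}$.

A **digit** is a difference $X=\#C-\#D$ for two fresh unary PRVs. An **$r$-digit register** is $W=\sum_{i<r}L^iX_i$. Let $p_r$ be the distribution of $W$ when its PRVs are assigned uniformly. For large $n$ we have $|W|<nL^r$. Since $0$ is the most likely value of a digit, $p_r(0)\ge(2n+1)^{-r}$.

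**Lemma 1.** *For fixed $r$, uniformly over integers $w$,*
$$p_r(w)=p_r(0)\big(1+O(w^2L^{-2r})\big),\qquad |p_r(w+1)-p_r(w)|=O(L^{-2r}).$$

*Proof.* Each individual adds $-1,0,1$ to a digit with probabilities $\frac14,\frac12,\frac14$. Fourier inversion gives
$$p_r(w)=\int_{-1/2}^{1/2}\psi(\theta)\cos(2\pi w\theta)\,d\theta,\qquad \psi(\theta)=\prod_{i<r}\cos^{2n}(\pi L^i\theta)\in[0,1].$$
If $L^{-r}/2\le|\theta|\le1/2$, then $\frac1{2L}\le L^i|\theta|\le\frac12$ for some $i<r$. For large $n$ this gives $\psi(\theta)\le e^{-\pi^2n/(4L^2)}\le e^{-\sqrt n}$.

On the remaining interval, use $1-\cos x\le x^2/2$:
$$0\le p_r(0)-p_r(w)\le\tfrac{\pi^2}{2}w^2L^{-2r}p_r(0)+2e^{-\sqrt n}.$$
For $w\ne0$, the lower bound on $p_r(0)$ absorbs the last term. This proves the first claim. For the second, $|p_r(w+1)-p_r(w)|\le\int2\pi|\theta|\psi(\theta)\,d\theta=O(L^{-2r})$. □

### 3.2 A Sign Test

The next lemma detects the sign of an integer with a weight that is almost independent of its magnitude.

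**Lemma 2.** *Fix $a,c\ge1$ and $r\ge4a+8c+12$, and put $M=nL^r$. For an integer $G$, let*
$$\kappa(G)=\sum_{x,x'\in\mathbb Z}p_r\big(x^2+x'^2-(2G+1)M\big).$$
*For large $n$, $\kappa(G)=0$ when $G<0$, and $\kappa(G)=\pi+O(n^{-c})$ uniformly for $0\le G\le n^a$.*

*Proof.* If $G<0$, every argument of $p_r$ is at least $M$, and so lies outside its support.

Otherwise let $T=(2G+1)M\ge M$. Summation by parts gives
$$\begin{aligned}\kappa(G)&=\sum_{|w|<M}p_r(w)\big(\rho(T+w)-\rho(T+w-1)\big)\\&=\pi+\sum_{w=-M}^{M-1}\big(p_r(w)-p_r(w+1)\big)\Delta(T+w).\end{aligned}\tag{1}$$
By Lemma 1 and Gauss's bound, the last sum is
$$O\big(M\,L^{-2r}\sqrt{n^aM}\big)=O\big(n^{(a+3)/2-r/8}\big)=O(n^{-c}).\qquad\square$$

### 3.3 Proof of Theorem 1

Let the system have $k$ unknowns and $J$ inequalities. Choose constants in the following order, with each bound holding for large $n$:

- $a\ge1$ such that $G_j\le n^a$ on all solutions;
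- $r$ and $M$ as in Lemma 2;
- $b'\ge b$ such that $(2n^a+2)M\le n^{2b'}$;
- $r'\ge4b'+2c$.

Lemma 1 then gives
$$p_{r'}(w)=p_{r'}(0)\big(1+O(n^{-c})\big)\quad\text{for }|w|\le n^{b'}.\tag{2}$$

Introduce a unary PRV $E$, put $\ell=\#E$, and form all registers with $\ell$ in place of $L$. They are then polynomials in plain statistics. Use an $r'$-digit register for each $y_i$. For each inequality, use $r'$-digit registers $x_j,x_j'$ and an $r$-digit register $z_j$, and put
$$V_j=x_j^2+x_j'^2-\big(2G_j(\mathbf m,\mathbf y)+1\big)n\ell^r-z_j.$$
Choose $K_0$ such that $|R|\le n^{K_0}$ on all assignments for large $n$, and an integer $K>\max(K_0,c)$. The log-weight is
$$R(\mathbf m,\mathbf y)-n^K\Big[(\ell^4-n)^2+\sum_jV_j^2\Big].\tag{3}$$

The bracket is an integer and is at least $\lambda=(L^4-n)^2$. Equality holds exactly when $\ell=L$ and every $V_j=0$. Call such assignments good. If there are $h$ new PRVs, the good assignments have total weight $e^{-\lambda n^K}\binom nL2^{(h-1)n}$ times
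$$\sum_{\mathbf y}e^{R(\mathbf m,\mathbf y)}\prod_ip_{r'}(y_i)\prod_j\sum_{x,x'}p_{r'}(x)\,p_{r'}(x')\,p_r\big(x^2+x'^2-(2G_j+1)M\big).$$

By Lemma 2, only solutions $\mathbf y$ contribute. For these, every contributing pair has $x^2+x'^2\le(2n^a+2)M$, so (2) applies to every occurrence of $p_{r'}$. By Lemma 2 again, each solution contributes $g(n)e^{R}(1+O(n^{-c}))$, where
$$g(n)=e^{-\lambda n^K}\binom nL2^{(h-1)n}\,p_{r'}(0)^{k+2J}\,\pi^J.$$

The other assignments have total weight at most $2^{hn}\exp\big(n^{K_0}-(\lambda+1)n^K\big)$. Divided by $g(n)$, this is at most $\exp\big(n^{K_0}-n^K+O(n)\big)=O(e^{-n^c})$. □

**Example 2.** *Strict majority needs no unknowns and one inequality, $(2B-1)(2n_1-2n_0-1)\ge0$. Exactly one value of $B$ satisfies it. With $R=0$, the log-weight (3) selects that value with overwhelming probability, and $s_n=O(n^{-c})$.*

## 4 Aggregators in MLNs with Unary Auxiliary PRVs

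**Definition 3.** *An aggregator is **arithmetic** if $B\in\{0,1\}$ is the last value computed by a fixed finite list of instructions. Each instruction sets a new integer variable to one of the following:*

1. *an integer constant, or a plain statistic of the parents;*
2. *a fresh random integer that is uniform on $\{0,1\}$, uniform on $\{1,\dots,n\}$, or geometric, with $\mathrm P(u)=(1-\alpha)\alpha^u$ for $u\ge0$ and a fixed $\alpha\in(0,1)$;*
3. *$u+v$, $u-v$, $uv$, $\mathbb I_{u\ge0}$ or $\lfloor u/v\rfloor$ for earlier variables $u,v$, where divisors are always positive.*

Every aggregator in Table 1 is arithmetic, provided the regression weights are rational. This is immediate for the thresholds, XOR and majority. Random mux tests $u\le n_1$ for a uniform $u$. Noisy AND tests $u\ge n_0$ for a geometric $u$, and noisy OR tests $u<n_1$.

For regression we use an elementary identity, valid for integers $S\ge1$:
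$$(1-\alpha)\sum_{u\ge0,\ \lfloor u/S\rfloor\text{ even}}\alpha^u=\frac{1-\alpha^S}{1-\alpha^{2S}}=\frac1{1+\alpha^S}.\tag{4}$$
Write the log-odds as $S/d$, with $S$ an integer combination of statistics and $d$ a fixed positive integer, and take $\alpha=e^{-1/d}$. If $S>0$, test whether $\lfloor u/S\rfloor$ is even. If $S<0$, do the same with $|S|$ and negate the answer. If $S=0$, use a fair coin. Indicators implement these case distinctions.

**Theorem 2.** *For every arithmetic aggregator and every $c\ge1$, there is a plain extension with only unary auxiliary PRVs such that $s_n=O(n^{-c})$ and $\varepsilon_n=O(n^{-c})$.*

The size of these formulae depends on $c$ and on the aggregator. At a slower rate, it can be bounded absolutely.

**Theorem 3.** *Every arithmetic aggregator whose only statistics are $n_0$ and $n_1$ has a plain extension with only unary auxiliary PRVs, in which each formula is a conjunction of at most five literals, such that $s_n=O(n^{-1/20})$ and $\varepsilon_n=O(n^{-1/20})$. A value of $B$ that has probability zero under the aggregator gets probability $O(e^{-n})$.*

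If the original model has only unary and unparametrized PRVs, so does the extended one. Its partition function then remains a sum of polynomially many terms, one for each vector of counts.

### 4.1 Proofs

*Proof of Theorem 2.* Use one unknown for each program variable, and require the last to equal $B$. Restrict each random integer to its range, truncating geometric ones to $0\le u\le n$. Express $z=\mathbb I_{u\ge0}$ by
$$0\le z\le1,\qquad(2z-1)(2u+1)\ge0,$$
and $z=\lfloor u/v\rfloor$ by $vz\le u\le vz+v-1$. The other instructions are equations. The system is bounded because the program has fixed length. Let $R$ be the sum of $u\log\alpha$ over the geometric variables.

For each $\omega$, the solutions for $B=0$ and $B=1$ together correspond bijectively to the choices of random integers. The total of $e^R$ over them is therefore independent of $\omega$, and is at least $1$. The share belonging to $B=1$ equals $f(\omega)$ up to an exponentially small truncation error. Apply Theorem 1. □

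*Proof of Theorem 3.* In this proof, $L=\lfloor n^{1/20}\rfloor$ and $n$ is large. We rewrite the system above so that one-digit registers suffice.

**Small unknowns.** Shift each non-geometric unknown by a power of $n=n_0+n_1$ to make it nonnegative. Turn inequalities into equations with nonnegative slack unknowns. Move terms so that both sides have nonnegative coefficients, and give each subexpression its own unknown. These steps preserve solutions bijectively. Each equation now reads $u=v+w$, $u=vw$, $u=v$ or $u=t$, where $t$ is a nonnegative constant, $B$, $n_0$ or $n_1$.

All values in a solution are below $L^D$ for a constant $D\ge21$. Replace each unknown $u$ by its base-$L$ digits $u_0,\dots,u_{D-1}$, bounding each by an equation $u_i+\bar u_i=L-1$ with $\bar u_i\ge0$. Express $u=vw$ by
$$\sum_{i+j=m}v_iw_j+k_m=u_m+Lk_{m+1}\qquad(0\le m<2D),$$
where $k_0=k_{2D}=0$ and $u_m=0$ for $m\ge D$. The carries $k_m$ are uniquely determined, nonnegative and $O(L)$. Addition and equality are handled in the same way. Express $u=t$ by $\sum_{i\le20}u_iL^i=t$ and $u_i=0$ for $i>20$.

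Restrict each geometric variable to its lowest digit. This changes the aggregator by $e^{-\Omega(L)}$, keeps impossible outputs impossible, and makes $R$ linear in the unknowns. The total of $e^R$ is still independent of $\omega$ and at least $1$.

We now have equations of degree at most two in the unknowns, $B$, $n_0$, $n_1$ and the numbers $\lambda_i=L^i$ for $1\le i\le20$. The only inequalities say that the unknowns are nonnegative, and all solutions have entries $O(L)$.

**The constants.** Represent $\lambda_1,\dots,\lambda_{20}$ and a slack $\lambda'$ by counts of fresh unary PRVs, subject to
$$\lambda_{i+1}=\lambda_1\lambda_i\quad(i<20),\qquad \sum_{i=1}^{20}\binom{20}i\lambda_i=n+\lambda'.$$
Counts lie in $[0,n]$, so these equations say $\lambda_1^{20}\le n<(\lambda_1+1)^{20}$. They have exactly one solution, with $\lambda_1=L$. Its multiplicity depends only on $n$.

**Nonnegativity.** Store each unknown $y$ in a one-digit register. Give it four further one-digit registers $x,x',z,z'$, subject to
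$$z'=\lambda_2z,\qquad x^2+x'^2=2\lambda_{18}(2y+1)+z.$$
The distribution $p_1(w)=4^{-n}\binom{2n}{n+w}$ decreases with $|w|$ and satisfies $p_1(w)\ge(1-w^2/n)\,p_1(0)$.

Let $q$ be the probability distribution proportional to $p_1(z)p_1(L^2z)$. It is supported on $|z|\le n/L^2<2L^{18}$. It decreases with $|z|$, and $q(z)\ge q(0)/2$ for $|z|\le L^8/2$. Hence
$$\sum_z|q(z+1)-q(z)|=2q(0)=O(L^{-8}).$$

Repeat the proof of Lemma 2 with $q$ in place of $p_r$ and $M=2L^{18}$. The sum $\kappa(y)$ is zero for $y<0$. For $0\le y=O(L)$, equation (1) and Sierpiński's bound give
$$\kappa(y)=\pi+O(L^{19/3-8})=\pi+O(1/L).$$
The contributing values of $x^2$, $x'^2$ and $y^2$ are $O(L^{19})$, so $p_1$ equals $p_1(0)(1+O(1/L))$ at each of $x,x',y$.

Thus each solution accounts for $g(n)(1+O(1/L))$ assignments satisfying all the equations, where $g(n)>0$ is independent of the solution, of $\omega$ and of $B$. No other assignment satisfies them. Since this number is a positive integer, $g(n)\ge1/2$.

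**The formulae.** Write the equations as $V_j=0$ and use the log-weight $R-wn\sum_jV_j^2$. There are $2^{O(n)}$ assignments and $|R|=O(n)$ on all of them. For a large enough constant $w$, the assignments violating an equation therefore have total weight at most $e^{-n}$. The stated bounds follow as for Theorem 2.

The log-weight has degree five in $B$, $n_0$, $n_1$ and the auxiliary counts. Each monomial is thus the statistic of a conjunction of at most five literals. □

## 5 Relational Logistic Regression Aggregators

RLR (Kazemi et al. 2014) has $f=1/(1+e^{-\eta})$, where $\eta=\sum_iw_im_i$ and $m_i=\#\varphi_i$. The log-weight $B\eta$ gives the correct conditional distribution, but leaves the factor $1+e^\eta$ on the parents. Unary auxiliary PRVs can approximately cancel this factor without touching $B$.

**Theorem 4.** *For every RLR aggregator with plain formulae and real weights, and every $c\ge1$, there is a plain extension with only unary auxiliary PRVs such that $\varepsilon_n=0$ for all $n$ and $s_n=O(n^{-c})$.*

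*Proof.* We build formulae that do not mention $B$ and that leave a factor proportional to $(1+O(n^{-c}))/(1+e^\eta)$. Adding $B\eta$ to the log-weight then proves the theorem. Take $c$ to be an integer, choose an integer $d\ge1$ with all $m_i\le n^d$, and put $k=2d+c$.

We will use (4) with $\alpha=e^{-\theta}$ for a small $\theta$. Both $\theta$ and $1/\theta$ must be polynomials in the unknowns, which Pell's equation provides. Require
$$v^2-2v'^2=1,\qquad v'\ge0,\qquad n^k\le v\le6n^k.$$
A solution exists, because the map $(v,v')\mapsto(3v+4v',2v+3v')$, started at $(1,0)$, preserves the equation and multiplies $v$ by a factor between $3$ and $6$. Put $\theta=v-v'\sqrt2$, so that $1/\theta=v+v'\sqrt2\in[n^k,12n^k]$.

Add unknowns $j_i$ with $|j_i|\le n^{k+1}$, and let $S=1+2\sum_ij_im_i$, which is odd. Add unknowns $u,t$ with
$$0\le u\le n^{2k},\qquad\big(2u+1-2(2t-1)S\big)\big(4tS-2u-1\big)\ge0.$$
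The last inequality places $u+\frac12$ between $(2t-1)S$ and $2tS$. For each $u$ it has at most one solution $t$, and $|t|\le u+1$, so the system is bounded. For $S>0$ a solution exists exactly when $\lfloor u/S\rfloor$ is odd. For $S<0$ it exists exactly when $\lfloor u/|S|\rfloor$ is even. Take
$$R=-\theta u-\sum_i\Big(j_i-\frac{w_i}{2\theta}\Big)^2.$$

For either sign of $S$, identity (4) gives
$$(1-e^{-\theta})\sum_{u,t}e^{-\theta u}=\frac1{1+e^{\theta S}}+O\big(e^{-n^k/12}\big),\tag{5}$$
where the error comes from truncating $u$.

Suppose $|j_i-w_i/(2\theta)|\le n^d$ for all $i$. Then $|\theta S-\eta|=O(n^{2d-k})=O(n^{-c})$. Since $\log(1+e^x)$ is 1-Lipschitz, the main term of (5) is $(1+O(n^{-c}))/(1+e^\eta)$.

The remaining vectors $\mathbf j$ carry an $O(e^{-n^{2d}})$ fraction of the Gaussian weight $\exp\big(-\sum_i(j_i-w_i/(2\theta))^2\big)$, and the left side of (5) is always at most $1$. Both this fraction and the error in (5) are negligible next to $n^{-c}/(1+e^\eta)\ge e^{-O(n^d)}$.

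The ranges of $v,v',\mathbf j$ and the Gaussian weights do not depend on $\omega$. Therefore
$$\sum_{\mathrm{Sol}(\omega)}e^R=\gamma(n)\,\frac{1+O(n^{-c})}{1+e^\eta},$$
where $\gamma(n)$ is bounded below by a positive constant for large $n$. Apply Theorem 1 with exponent $k$. Its additive error $O(e^{-n^k})$ is negligible for the same reason. □

The construction also translates whole directed models. An **RLR network** is a finite list of PRVs in which the ground atoms of each PRV are conditionally independent given the earlier PRVs and follow an RLR rule.

**Corollary 1.** *For every RLR network with plain formulae and every $c\ge1$, some plain MLN has a marginal that agrees with the network on every assignment up to a factor $1+O(n^{-c})$. A PRV of arity $a$ needs auxiliary PRVs of arity $a+1$ only.*

*Proof.* For a PRV $B(\mathbf x)$ of arity $a$, use Theorem 4 with exponent $c+a$. Give each auxiliary PRV the extra arguments $\mathbf x$, and make $\mathbf x$ free in every formula, adding tautologies if needed. The proofs used only that the statistics are polynomially bounded integers, so they apply to each value of $\mathbf x$ with the same $g(n)$. These $n^a$ copies have disjoint auxiliary variables, and their errors multiply to $1+O(n^{-c})$. Take the union over all PRVs. □

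## 6 Aggregators in More Restricted MLNs

We now prove two lower bounds. The only parent PRV is $A(x)$, and extensions may use quantifiers, equality and hard constraints.

Call an aggregator **two-sided** if, for every $\delta>0$, there are $\Omega(n)$ values of $n_1$ with $f\le\delta$ and $\Omega(n)$ values with $f\ge1-\delta$. Examples are XOR, fractional thresholds, majority, random mux, and logistic regression with $w_0w_1<0$.

**Theorem 5.** *Suppose all auxiliary PRVs of an extension are unparametrized. If $\limsup\varepsilon_n<1/2$ for a two-sided aggregator, then $s_n=\Omega(n)$.*

Example 1 shows that this is tight for majority. A parametrized PRV has at least $n$ ground atoms. For two-sided arithmetic aggregators, $\Theta(n)$ auxiliary variables are therefore necessary and sufficient for $s_n$ and $\varepsilon_n$ to vanish together.

**Theorem 6.** *Suppose all auxiliary PRVs are unary or unparametrized, and each formula has at most two free variables. Suppose there are nonempty open intervals $I,I'\subset(0,1)$ and $\delta>0$ such that, for large $n$,*
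$$Z_1/Z\ge\delta\ \text{ when }n_1/n\in I,\qquad Z_1/Z\le e^{-\delta n}\ \text{ when }n_1/n\in I'.$$
*Then $s_n=\Omega(n)$.*

This covers exact logistic regression with $w_0w_1<0$. It also covers majority with the exponentially small probability of a wrong answer given by Theorem 3. So five cannot be replaced by two in that theorem.

### 6.1 Proofs

A **type** is an assignment to all unary PRVs at one individual. Let $v_t$ be the number of individuals of type $t$. For a threshold $S$, a **cell** fixes the unparametrized variables and every value $\min(v_t,S)$. Types with $v_t\ge S$ are **large**. The next lemma is a routine extension, to several unary PRVs, of Theorem 3 and Section 4.1 of Buchman and Poole.

**Lemma 3.** *Suppose all PRVs are unary or unparametrized, and each formula has at most $d$ free variables. For some $S$, the product of the factors on each cell is either identically zero or $e^{P(\mathbf v)}$, where $P$ is a polynomial of degree at most $d$.*

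*Proof.* Let $S$ exceed $d$ plus the largest quantifier depth. By induction on formulae, truth at a tuple depends only on the cell, the types in the tuple and its equality pattern. The number of tuples with given types and equality pattern is a product of falling factorials of total degree at most $d$. The cell determines whether this number is zero, and hence whether a hard constraint is violated. □

In particular, with such PRVs, whether $Z_b>0$ is the same for all sufficiently large $n_0$ and $n_1$. So the error in Theorems 2 and 3 cannot be made exactly zero for XOR or majority.

*Proof of Theorem 5.* Suppose $s_n=o(n)$ along an infinite set of sizes $n$, and consider only those. Write $k=n_1$. By Lemma 3, for $S\le k\le n-S$, $Z$ is a sum of a fixed number of terms $e^{P(n,k)}$, each belonging to one value of $B$. Call a term flat if $P$ does not involve $k$.

Consider a term of degree $d\ge1$ in $k$. Its leading coefficient is a nonzero polynomial in $n$, so it is bounded away from zero for large $n$. Let $G=\log\max Z$. If the term is at least $e^{-\sqrt n}Z$ at $k$, then $|P(n,k)-G|\le s_n+\sqrt n$. Such a $k$ lies within $O((s_n+\sqrt n)^{1/d})=o(n)$ of one of the $d$ complex roots of $P(n,\cdot)-G$.

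So, for all but $o(n)$ values of $k$, the flat terms make up a fraction $1-o(1)$ of $Z$. At those values, $Z_1/Z=\beta_n+o(1)$ for a number $\beta_n$ independent of $k$. Two-sidedness gives
$$1-\delta-\varepsilon_n-o(1)\le\beta_n\le\delta+\varepsilon_n+o(1)$$
for every $\delta>0$. This contradicts $\limsup\varepsilon_n<1/2$. □

*Proof of Theorem 6.* Again suppose $s_n=o(n)$ along an infinite set of sizes.

**The dominant terms.** Consider a cell $\Gamma$ with nonzero weight and at least one large type. Write its large counts as $v_t=S+(n-\sigma)\mu_t$, where $\sigma$ is a constant of the cell and $\mu$ is a probability vector. Let $H(\mu)$ be the conditional entropy of the type given the value of $A$.

A given input with matching $n_0,n_1$ extends to the counts $\mathbf v$ in $n_0!\,n_1!/\prod_tv_t!=e^{nH(\mu)+o(n)}$ ways. By Lemma 3, each $Z_b$ is thus a sum of polynomially many terms
$$\exp\big(n^2Q_\Gamma(\mu)+n\Phi_\Gamma(\mu)+o(n)\big),\qquad \Phi_\Gamma=H+\Lambda_\Gamma-2\sigma Q_\Gamma.$$
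Here $Q_\Gamma$ is a quadratic form, $\Lambda_\Gamma$ is linear, and the error is uniform.

Let $Q^*$ be the maximum of $Q_\Gamma(\mu)$ over all pairs $(\Gamma,\mu)$. Let $\Phi^*$ be the maximum of $\Phi_\Gamma(\mu)$ among pairs attaining $Q^*$. Call a pair **optimal** if it attains both, and put $T_n=Q^*n^2+\Phi^*n$. We need two facts.

(a) If a sequence of terms is at least $e^{T_n-o(n)}$, then $Q\to Q^*$ and $\liminf\Phi\ge\Phi^*$ along it, so its limit points are optimal. By the same compactness argument, every term is at most $e^{T_n+o(n)}$.

(b) Every optimal pair is the limit of terms of size $e^{T_n+o(n)}$, one for each large $n$. To obtain them, round $(n-\sigma)\mu$ to integers with the same sum, keeping zero coordinates zero. The derivative of $Q_\Gamma$ vanishes at $\mu$ along the face given by its support, so rounding changes $Q_\Gamma$ by only $O(n^{-2})$.

Hence $\log\max Z=T_n+o(n)$. Since $s_n=o(n)$, we have $\log Z=T_n+o(n)$ on every input.

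**An optimal line.** For each $p\in I$, apply (a) to the largest term of $Z_1$ at $n_1=\lfloor pn\rfloor$. This gives an optimal pair with $B=1$ in which $A$ has frequency $p$. There are finitely many cells and supports, so two different frequencies give vectors $\mu,\mu'$ with the same cell and the same support.

On the line through $\mu$ and $\mu'$, the quadratic $Q_\Gamma$ has two local maxima, so it is constant. On the feasible part of this line, $\Phi_\Gamma$ is therefore $H$ plus an affine function. It is concave, is at most $\Phi^*$, and equals $\Phi^*$ at $\mu$ and $\mu'$. So $H$ is affine between them.

By strict concavity of entropy, $\mu$ and $\mu'$ must then have the same conditional distributions $\nu_0,\nu_1$ of the type given $A=0,1$. The line is thus $p\mapsto(1-p)\nu_0+p\nu_1$. It is feasible for all $p\in[0,1]$, and $H$ is affine along it. So all of these points are optimal.

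Apply (b) at a point with $p\in I'$. This gives inputs with $n_1/n\in I'$ and $Z_1/Z\ge e^{-o(n)}$, a contradiction. □

## 7 Conclusions

We have located the point at which the negative results of Buchman and Poole stop being robust. With a constant number of auxiliary variables, two-sided aggregators distort their parents exponentially, whatever logical constructs are used. With linearly many, plain formulae add every arithmetic aggregator, and every RLR aggregator with plain formulae, with a distortion that vanishes at any prescribed polynomial rate.

Three questions remain. For majority with exponentially unlikely wrong answers and unary auxiliary PRVs, five logical variables suffice and two do not; we do not know about three or four. We also do not know whether a single such extension can have superpolynomially small side effects. Finally, we leave open whether unary auxiliary PRVs can approximate majority with no side effect at all.
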